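# A Rescaling Proof of the Geodesic Convexity of Tyler's Objective

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem that, for any nonzero real samples, the negative log-likelihood of the scaled Gaussian model is convex along the geodesics of the positive definite matrices. Its usual proofs rest on the convexity of log-sum-exp, on the Cauchy–Schwarz inequality, or on stronger results. We give a proof that needs none of these. Scale invariance lets us normalize a geodesic at any two of its points, and after that the nonnegativity of a single squared norm suffices. The same step shows that a scale invariant penalty is geodesically convex exactly when one associated set is. We then recover the convexity and global optimality statements of Wiesel's regularization framework.**

***Index Terms*—Covariance estimation, geodesic convexity, regularization, scale invariance, Tyler's estimator.**

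## I. Introduction

Covariance estimation from heavy tailed data is a recurring task in signal processing, and Tyler's estimator [1] is a standard tool for it. The estimator minimizes a nonconvex objective whose local minima are nevertheless global. The reason is that the objective is convex along geodesics. Auderset, Mazza and Ruh [2] established this on the matrices of determinant one. Wiesel [3, Prop. 1] proved it on all positive definite matrices and built a regularization framework on it. That proposition is the subject of this paper. Later developments of the framework include [4], [5].

Several proofs are available. They diagonalize the geodesic and quote the convexity of log-sum-exp [3], apply the Cauchy–Schwarz inequality to a second derivative [4], [6] or at a midpoint [7], or specialize an operator inequality [8], [9]. Each of them brings in a result strong enough to control the *logarithm* of a quadratic form.

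Our contribution is to show that the logarithm needs no such treatment. Rescaling the two ends of a geodesic leaves the objective unchanged and provides two free constants. We use them to make the logarithmic term vanish at both ends of a chord. Only the sign of that term then matters, and the sign follows from the plain convexity of the quadratic form. The argument holds for all dimensions and sample sizes, and assumes only that the samples are nonzero.

The normalization itself is classical. It is the step that leads from the inequality of the means to Hölder's inequality [10]. It also underlies Montel's criterion [11], by which a positive function $f$ is log-convex if and only if $e^{\gamma t}f(t)$ is convex for all real $\gamma$. Its geometric form resembles the interpolation of ellipsoids in uniqueness proofs for the Löwner ellipsoid, see, e.g., [12]. We assume none of these results. What we add is the observation that the scaling ambiguity of the model permits this normalization, which we have not seen used for Tyler's objective.

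Section II states the problem and reviews the earlier proofs. Section III contains the whole of the new proof. Section IV treats the penalties, and Section V compares the arguments.

All vectors and matrices are real and are set in boldface. We write $\mathbf{\Sigma}\succ\mathbf{0}$ for a symmetric positive definite $p\times p$ matrix, $|\cdot|$ for the determinant, $\|\cdot\|$ for the Euclidean norm, and $\lambda_{\max},\lambda_{\min}$ for the extreme eigenvalues. The standard basis is $\mathbf{e}_1,\ldots,\mathbf{e}_p$. A function $h$ is scale invariant if $h(c\mathbf{\Sigma})=h(\mathbf{\Sigma})$ for all $c>0$.

## II. Background

In the scaled Gaussian model, each observation is a zero mean Gaussian vector multiplied by its own unknown scalar. For nonzero samples $\mathbf{s}_1,\ldots,\mathbf{s}_n\in\mathbb{R}^p$, eliminating these scalars leads to the negative log-likelihood

$$
l(\{\mathbf{s}_i\}_{i=1}^n;\mathbf{\Sigma})=\frac pn\sum_{i=1}^n\log\left(\mathbf{s}_i^T\mathbf{\Sigma}^{-1}\mathbf{s}_i\right)+\log|\mathbf{\Sigma}|. \tag{1}
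$$

This is the average over the samples of the scale invariant functions

$$
l(\mathbf{s};\mathbf{\Sigma})=p\log\left(\mathbf{s}^T\mathbf{\Sigma}^{-1}\mathbf{s}\right)+\log|\mathbf{\Sigma}|. \tag{2}
$$

The geodesic from $\mathbf{\Sigma}_0\succ\mathbf{0}$ to $\mathbf{\Sigma}_1\succ\mathbf{0}$ is the curve

$$
\mathbf{\Sigma}_t=\mathbf{\Sigma}_0^{\frac12}\left(\mathbf{\Sigma}_0^{-\frac12}\mathbf{\Sigma}_1\mathbf{\Sigma}_0^{-\frac12}\right)^t\mathbf{\Sigma}_0^{\frac12}=\mathbf{\Sigma}_0^{\frac12}e^{t\mathbf{H}}\mathbf{\Sigma}_0^{\frac12},\qquad t\in[0,1], \tag{3}
$$

where $\mathbf{H}$ is the symmetric logarithm of the matrix in parentheses. We call a function $f$ *g-convex* if $f(\mathbf{\Sigma}_t)$ is convex in $t$ for every such curve. For a fixed sample $\mathbf{s}$, we write

$$
q(t)=\mathbf{s}^T\mathbf{\Sigma}_t^{-1}\mathbf{s}=\mathbf{s}^T\mathbf{\Sigma}_0^{-\frac12}e^{-t\mathbf{H}}\mathbf{\Sigma}_0^{-\frac12}\mathbf{s}>0. \tag{4}
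$$

The earlier proofs that we know obtain the convexity of $\log q$ in one of the following ways. None of them is used in the sequel.

- *Log-sum-exp* [3]: Diagonalize $\mathbf{H}$, expand $q$ as a sum of exponentials, and quote the theorem that the logarithm of such a sum is convex.
- *Hessian* [4, Example 3.8], [6, Sec. 3.2.5]: Compute $(\log q)''=(qq''-q'^2)/q^2$, and show that the numerator is nonnegative by the Cauchy–Schwarz inequality.
- *Midpoints* [7]: Obtain $q(\frac12)^2\le q(0)q(1)$ from the Cauchy–Schwarz inequality, and use the lemma that a continuous midpoint convex function is convex.
- *General theory:* Specialize Ando's inequality for geometric means and positive linear maps [8, Thm. 8, Cor. 9], [9], or use the convexity of Busemann functions in nonpositive curvature [6, Sec. 3.2.4].

## III. Convexity of Tyler's Objective

We now prove [3, Prop. 1] directly from the definitions (1)–(4).

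*Proposition 1:* Let $\mathbf{s}_1,\ldots,\mathbf{s}_n$ be nonzero, and let $\mathbf{\Sigma}_0,\mathbf{\Sigma}_1\succ\mathbf{0}$. Then $l(\{\mathbf{s}_i\}_{i=1}^n;\mathbf{\Sigma}_t)$ is convex in $t\in[0,1]$.

*Proof:* By averaging, it suffices to show that a single term $l(\mathbf{s};\mathbf{\Sigma}_t)$ lies below its chord over $[a,b]$ whenever $0\le a<b\le1$.

Multiplying $\mathbf{\Sigma}_0$ by $e^{\beta}$ and $\mathbf{\Sigma}_1$ by $e^{\beta+\gamma}$ replaces $\mathbf{H}$ by $\mathbf{H}+\gamma\mathbf{I}$, and therefore acts on the geodesic by

$$
\mathbf{\Sigma}_t\mapsto e^{\beta+\gamma t}\,\mathbf{\Sigma}_t. \tag{5}
$$

This does not change $l(\mathbf{s};\mathbf{\Sigma}_t)$. Choosing $\beta+\gamma t$ to agree with $\log q(t)$ at $a$ and $b$, we may assume that $q(a)=q(b)=1$. Since

$$
q''(t)=\left\|\mathbf{H}e^{-\frac t2\mathbf{H}}\mathbf{\Sigma}_0^{-\frac12}\mathbf{s}\right\|^2\ge0, \tag{6}
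$$

we have $q\le1$ on $[a,b]$. Hence, on this interval,

$$
l(\mathbf{s};\mathbf{\Sigma}_t)\le\log|\mathbf{\Sigma}_t|=\log|\mathbf{\Sigma}_0|+t\,\mathrm{Tr}\{\mathbf{H}\}, \tag{7}
$$

with equality at $a$ and $b$. The right side is affine in $t$, so it is the chord. ■

The proof can be read as a picture. Associate with $\mathbf{\Sigma}$ the ellipsoid $\{\mathbf{x}:\mathbf{x}^T\mathbf{\Sigma}^{-1}\mathbf{x}\le1\}$, and normalize the volume of the unit ball to one. Then

$$
l(\mathbf{s};\mathbf{\Sigma})=\log\left|(\mathbf{s}^T\mathbf{\Sigma}^{-1}\mathbf{s})\,\mathbf{\Sigma}\right| \tag{8}
$$

is twice the log-volume of that ellipsoid after it is dilated to pass through $\mathbf{s}$. Take two ellipsoids passing through $\mathbf{s}$. Those on the geodesic between them contain $\mathbf{s}$, and their log-volumes interpolate linearly. Shrinking them until they pass through $\mathbf{s}$ can only reduce their volumes.

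The equality case is visible as well. If $\mathbf{\Sigma}_0^{-1/2}\mathbf{s}$ is an eigenvector of $\mathbf{H}$, then $q$ is a single exponential and $l(\mathbf{s};\mathbf{\Sigma}_t)$ is affine. Otherwise, (6) is strict after every rescaling, so (7) is strict on $(a,b)$ and $l(\mathbf{s};\mathbf{\Sigma}_t)$ is strictly convex.

## IV. Convexity of the Regularized Objectives

The regularized estimators of [3] minimize

$$
l(\{\mathbf{s}_i\}_{i=1}^n;\mathbf{\Sigma})+\alpha h(\mathbf{\Sigma}),\qquad\alpha\ge0, \tag{9}
$$

where the penalty $h$ is scale invariant and g-convex. In this section, we extract a test for such penalties from the proof above, and then recover [3, Props. 2–6]. Apart from this test and its use, the arguments are standard or follow [3], and are included for completeness.

We call a set $\mathcal K$ of positive definite matrices g-convex if $\{t:\mathbf{\Sigma}_t\in\mathcal K\}$ is an interval, possibly empty, for every geodesic (3). Sublevel sets of g-convex functions have this property.

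*Proposition 2:* A real valued scale invariant function $h$ is g-convex if and only if the set

$$
\mathcal K_h=\{\mathbf{\Sigma}\succ\mathbf{0}:\ h(\mathbf{\Sigma})\le\log|\mathbf{\Sigma}|\} \tag{10}
$$

is g-convex.

*Proof:* If $h$ is g-convex, then so is $h-\log|\cdot|$, because $\log|\mathbf{\Sigma}_t|$ is affine. The set $\mathcal K_h$ is one of its sublevel sets.

Conversely, fix a geodesic and $a<b$. The rescaling (5) preserves $h(\mathbf{\Sigma}_t)$ and adds $p(\beta+\gamma t)$ to $\log|\mathbf{\Sigma}_t|$. We may thus assume that these two functions agree at $a$ and $b$. If $\mathcal K_h$ is g-convex, then $h(\mathbf{\Sigma}_t)\le\log|\mathbf{\Sigma}_t|$ on $[a,b]$, and the right side is the chord. ■

*Proposition 3:* Let $f$ be a g-convex function and $\mathcal K$ a g-convex set, for instance the set of all positive definite matrices. Every local minimizer of $f$ on $\mathcal K$ is a global minimizer on $\mathcal K$. In particular, this holds for (9) when the samples are nonzero and $h$ is g-convex.

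*Proof:* Suppose that $\mathbf{\Sigma}_0,\mathbf{\Sigma}_1\in\mathcal K$ and $f(\mathbf{\Sigma}_1)<f(\mathbf{\Sigma}_0)$. For $0<t\le1$, the matrix $\mathbf{\Sigma}_t$ lies in $\mathcal K$ and

$$
f(\mathbf{\Sigma}_t)\le(1-t)f(\mathbf{\Sigma}_0)+tf(\mathbf{\Sigma}_1)<f(\mathbf{\Sigma}_0). \tag{11}
$$

Letting $t\to0$ shows that $\mathbf{\Sigma}_0$ is not a local minimizer. The last claim follows from Proposition 1, since (9) is then a sum of g-convex functions. ■

To locate the minimizers of the penalties, we sum $\log x\le x-1$ over the eigenvalues of a matrix $\mathbf{M}\succ\mathbf{0}$. This gives

$$
\log|\mathbf{M}|\le0\quad\text{whenever}\quad\mathrm{Tr}\{\mathbf{M}\}=p, \tag{12}
$$

with equality exactly when $\mathbf{M}=\mathbf{I}$.

### A. Shrinkage to the Identity or to a Given Target

The first penalty favors multiples of a known matrix $\mathbf{T}$. The choice $\mathbf{T}=\mathbf{I}$ gives shrinkage to the identity.

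*Proposition 4:* For $\mathbf{T}\succ\mathbf{0}$, the penalty

$$
h^{\mathrm{target}}(\mathbf{\Sigma})=p\log\mathrm{Tr}\{\mathbf{\Sigma}^{-1}\mathbf{T}\}+\log|\mathbf{\Sigma}| \tag{13}
$$

is scale invariant and g-convex. Its minimizers are the positive multiples of $\mathbf{T}$.

*Proof:* Scaling by $c$ changes the two terms by $-p\log c$ and $p\log c$. The set (10) is $\{\mathbf{\Sigma}:\mathrm{Tr}\{\mathbf{\Sigma}^{-1}\mathbf{T}\}\le1\}$. Along a geodesic, this trace is the sum of the functions (4) over the columns of $\mathbf{T}^{1/2}$, so it is convex by (6). Proposition 2 therefore applies.

For the minimizers, scale $\mathbf{\Sigma}$ so that $\mathbf{M}=\mathbf{T}^{1/2}\mathbf{\Sigma}^{-1}\mathbf{T}^{1/2}$ has trace $p$. The penalty then equals $p\log p+\log|\mathbf{T}|-\log|\mathbf{M}|$, and (12) gives the claim. ■

### B. Shrinkage to the Diagonal Matrices

The second penalty discourages correlations and leaves the variances free.

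*Proposition 5:* The penalty

$$
h^{\mathrm{diagonal}}(\mathbf{\Sigma})=\sum_{j=1}^p\log[\mathbf{\Sigma}^{-1}]_{jj}+\log|\mathbf{\Sigma}| \tag{14}
$$

is scale invariant and g-convex. Its minimizers are the positive diagonal matrices.

*Proof:* As noted in [3], this is (1) for the samples $\mathbf{e}_1,\ldots,\mathbf{e}_p$, so it is scale invariant and Proposition 1 applies. Let $\mathbf{D}$ be the diagonal part of $\mathbf{\Sigma}^{-1}$. The matrix $\mathbf{M}=\mathbf{D}^{-1/2}\mathbf{\Sigma}^{-1}\mathbf{D}^{-1/2}$ has trace $p$, and the penalty equals $-\log|\mathbf{M}|$. By (12), it is minimal exactly when $\mathbf{\Sigma}^{-1}=\mathbf{D}$. ■

### C. Control of the Condition Number

The last penalty limits the spread of the eigenvalues.

*Proposition 6:* The penalty $h^{\mathrm{cond}}(\mathbf{\Sigma})=\lambda_{\max}(\mathbf{\Sigma})/\lambda_{\min}(\mathbf{\Sigma})$ is scale invariant and g-convex. In the ordinary sense it is quasi-convex, and for $p\ge2$ it is not convex.

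*Proof:* Scale invariance is immediate. By Proposition 1,

$$
g(\mathbf{\Sigma})=\max_{\|\mathbf{s}\|=1}l(\mathbf{s};\mathbf{\Sigma})=-p\log\lambda_{\min}(\mathbf{\Sigma})+\log|\mathbf{\Sigma}| \tag{15}
$$

is a maximum of g-convex functions, and so is g-convex. Inverting (3) gives the geodesic from $\mathbf{\Sigma}_0^{-1}$ to $\mathbf{\Sigma}_1^{-1}$. Thus $p\log h^{\mathrm{cond}}(\mathbf{\Sigma})=g(\mathbf{\Sigma})+g(\mathbf{\Sigma}^{-1})$ is g-convex, and exponentiating shows the same for $h^{\mathrm{cond}}$.

The sublevel set at level $c$ is empty for $c<1$. For $c\ge1$, it is defined by the convex constraint $\lambda_{\max}-c\lambda_{\min}\le0$. Finally, for $p\ge2$, the penalty on the line segment $\mathrm{diag}\{1+2t,1+t,\ldots,1+t\}$, $t\in[0,1]$, equals $2-1/(1+t)$, which is strictly concave. ■

Proposition 3 consequently covers the condition number both as a penalty and as a constraint.

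## V. Discussion

We proved the g-convexity of Tyler's objective from one rescaling and one squared norm. The direct proofs in Section II are also short once their quoted inequality is granted. The simplification therefore lies in what must be known or proved, more than in the number of lines.

That quoted inequality carries the content of the theorem. Take $\mathbf{s}=(1,\ldots,1)^T$, $\mathbf{\Sigma}_0=\mathrm{diag}\{e^{-x_j}\}$ and $\mathbf{\Sigma}_1=\mathrm{diag}\{e^{-y_j}\}$. Proposition 1 then says that $\log\sum_je^{(1-t)x_j+ty_j}$ is convex in $t$. This is the log-sum-exp theorem, and its midpoint case is the Cauchy–Schwarz inequality for positive vectors. The earlier direct proofs reduce the theorem to these special cases, whereas Section III yields them as consequences.

In terms of derivatives, the Hessian proof must establish $qq''\ge q'^2$, and we need only $q''\ge0$. For a single function the latter is strictly weaker, as $q(t)=1+t$ shows. It suffices here because the family of geodesics is closed under (5). The weaker fact already appears in [4, Example 3.7] and [8, Example 5], and both works go on to prove log-convexity by a separate argument. For Tyler's objective, rescaling makes that second argument unnecessary.

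## References

Statement and section numbers in [4], [6] and [8] refer to the arXiv versions.

[1] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, no. 1, pp. 234–251, 1987.

[2] C. Auderset, C. Mazza, and E. A. Ruh, "Angular Gaussian and Cauchy estimation," *J. Multivar. Anal.*, vol. 93, no. 1, pp. 180–197, 2005.

[3] A. Wiesel, "Unified framework to regularized covariance estimation in scaled Gaussian models," *IEEE Trans. Signal Process.*, vol. 60, no. 1, pp. 29–38, 2012.

[4] L. Dümbgen and D. E. Tyler, "Geodesic convexity and regularized scatter estimators," 2016, arXiv:1607.05455.

[5] M. Yi and D. E. Tyler, "Robust regularized covariance matrix estimation: Well-posedness and convergent algorithm," 2026, arXiv:2603.27487.

[6] P. Ševera, "The geometry of the maximum likelihood of Cauchy-like distributions," 2023, arXiv:2311.07165.

[7] T. Zhang, "Robust subspace recovery by Tyler's M-estimator," *Inf. Inference*, vol. 5, no. 1, pp. 1–21, 2016, arXiv:1206.1386.

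[8] S. Sra and R. Hosseini, "Conic geometric optimization on the manifold of positive definite matrices," *SIAM J. Optim.*, vol. 25, no. 1, pp. 713–739, 2015, arXiv:1312.1039.

[9] J.-C. Bourin and J. Shao, "Convex maps on $\mathbb{R}^n$ and positive definite matrices," 2019, arXiv:1909.11925.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1952, ch. II.

[11] P. Montel, "Sur les fonctions convexes et les fonctions sousharmoniques," *J. Math. Pures Appl.*, ser. 9, vol. 7, pp. 29–60, 1928.

[12] M. J. Weber and H.-P. Schröcker, "Davis' convexity theorem and extremal ellipsoids," *Beitr. Algebra Geom.*, vol. 51, no. 1, pp. 263–274, 2010.
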